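# Empirical Bayes Confidence Intervals with Frequentist FCR Control under Symmetric Adaptive Sampling, Stopping and Selection

Claude

*Autonomous unpublished manuscript*

**Summary.** Zhao and Hwang (2010) shortened confidence intervals for selected normal means by controlling the false coverage rate (FCR) only on average over a normal prior. We show that frequentist control can be kept, at no asymptotic cost, when the units are treated symmetrically and enough of them are selected.

Each of $p$ independent normal populations with unit variance is observed between $1$ and $T$ times. Sampling, stopping and selection may depend on all the data in any way that ignores the labels of the units. We construct intervals that need no knowledge of these rules and have FCR at most $q$ for every $p\ge2$ and every mean vector. They also control the Bayes FCR for every exchangeable prior, under rules that need not be symmetric.

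Suppose that the means are bounded by $b\ge1$ and that at least $p^\kappa b\sqrt T$ units are selected, for a fixed $\kappa>0$. As $p\to\infty$, the average length then exceeds by at most $o(1)$ standard errors that of any symmetric competitor whose false coverage proportion is below $q$ by a fixed margin. The competitor may know the prior, or even the means up to a permutation. Neither the factor $\sqrt T$ nor the symmetry can be dropped. The constants are conservative, and no efficient algorithm is claimed.

*Keywords*: Compound decisions; Multiplicity; Optional stopping; Permutation invariance.

## 1. Introduction

Suppose that intervals are reported for $R$ out of $p$ parameters, chosen after seeing the data. Benjamini and Yekutieli (2005) proposed to control the expected fraction of reported intervals that miss, the *false coverage rate*. Their procedure uses the error level $qR/p$ for each interval. For normal means with $R\ll p$, the half length is about $\sqrt{2\log(p/R)}$ standard errors.

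Zhao and Hwang (2010) argued that control at every parameter vector asks too much. Posterior probabilities are unaffected by selection (Dawid, 1994), so Bayes intervals control the prior average of the FCR under any selection rule. Zhao and Hwang proved that this remains true asymptotically when a normal prior is estimated, and their intervals carry no multiplicity factor.

This leaves the question whether the weaker criterion is really needed for the shorter intervals. The question also reaches beyond selection. In a screening experiment, variances are often unequal because promising units were measured more often. A posterior ignores adaptive sampling and stopping just as it ignores selection, whereas the usual frequentist intervals must be corrected for all three.

We show that a single frequentist procedure can ignore all three. The model is independent normal sampling with known variance and between $1$ and $T$ observations per unit.

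1. The procedure controls the FCR in finite samples, for every mean vector and all rules that treat the labels symmetrically (Theorem 3.1).
2. If the means are bounded by $b\ge1$ and $R\ge p^\kappa b\sqrt T$, it is asymptotically as short as any symmetric competitor whose false coverage proportion is at most $q-\epsilon$, for any fixed $\epsilon>0$ (Theorem 3.2). With the same margin, it matches the Bayes intervals for any i.i.d. prior whose draws stay in that range (Corollary 3.3).
3. No procedure can do this for all such priors when $R=o(\sqrt T)$. For $q<1/2$, none can do it if it must also allow selection rules that depend on the labels (Theorems 4.1 and 4.2).

The closest guarantee under adaptive sampling is the e-BY procedure of Xu, Wang and Ramdas (2024). It allows arbitrary dependence and arbitrary rules, but keeps the level $qR/p$. On the empirical Bayes side, Armstrong, Kolesár and Plagborg-Møller (2022) obtain average coverage that is robust to the prior, including after selection by a fixed range of the estimates. Woody, Padilla and Scott (2022) and Hoff and Tokdar (2025) adapt intervals to a specified selection event. Xie (2026) and Kim and Sen (2026) study nonparametric empirical Bayes intervals for fixed designs, and Adusumilli, Gu and Tao (2025) study point estimation in adaptive experiments.

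Weinstein (2021), extending Greenshtein and Ritov (2009), identifies the best symmetric rule in selective problems and asks when it can be matched without knowing the parameters. Theorem 3.2 answers this for selected intervals, with the constraint placed on the false coverage proportion. We know of no published procedure that has both properties 1 and 2.

Several tools are borrowed. Lemma A.1 is a version of the permutation mixture bound of Han and Niles-Weed (2024), and we use their proof; see also Anari *et al.* (2017) and Liang and Han (2025). Transferring exponentially small probabilities from i.i.d. to symmetric laws is the idea behind de Finetti reductions (Christandl, König and Renner, 2009). Taking a worst case over a confidence set of priors is the $F$-localization of Ignatiadis and Wager (2022). We also use moment matching as in Ghosal and van der Vaart (2001), and square roots of likelihood ratios as in Wong and Shen (1995).

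The main new step is Lemma A.3. It shows that, under any adaptive design, every prior that nearly maximizes the likelihood gives nearly the right posterior for all but a few units.

Section 2 proves a frequentist theorem on Bayes intervals in a general model. Section 3 constructs the procedure. Section 4 applies it to two-stage screening and gives the lower bounds. All proofs are in the Appendix.

## 2. General Theorem on Bayes Intervals for Fixed Parameters

There are $p\ge2$ units. Unit $i$ has a parameter $\theta_i$ and a record $(Y_{i1},\dots,Y_{iT})$ with density $g_{\theta_i}$ with respect to a product measure. The records are independent given the parameters. In this section the family $g_\theta$ is arbitrary.

A *protocol* first reveals $Y_{i1}$ for every $i$. At each later step it either reveals the next entry of a record of its choice, or stops. On stopping it selects a set $\mathcal R$ of $R$ units. Each decision is a measurable function of the *history*, which consists of the values revealed so far and an independent random seed. Let $n_i\in\{1,\dots,T\}$ be the final number of observations on unit $i$.

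An *interval rule* $C$ assigns a set $C_i$ to each $i\in\mathcal R$, as a function of the final history. Its false coverage proportion is
$$\mathrm{FCP}(C)=\frac1R\sum_{i\in\mathcal R}I(\theta_i\notin C_i),$$
and its FCR is $E\,\mathrm{FCP}(C)$. Averages over an empty $\mathcal R$ are zero.

For a fixed list $\vartheta=(\vartheta_1,\dots,\vartheta_p)$, let $P_\vartheta$ be the law under which $(\theta_1,\dots,\theta_p)$ is a uniformly random permutation of $\vartheta$. A bound that holds under every $P_\vartheta$ has two meanings.

* *It is a frequentist bound.* $P_\vartheta$ describes fixed parameters when the units are numbered at random before the experiment. Call the protocol and interval rule *symmetric* if they commute in distribution with relabelling. The random numbering then has no effect, and the bound holds at $\theta=\vartheta$. Examples are thresholding, top-$R$ selection, the Benjamini–Hochberg procedure, successive elimination and Thompson sampling with a common prior, with ties broken at random.
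* *It is a Bayes bound for every exchangeable prior*, with no symmetry required of the rules. This is because such a prior gives a mixture of the laws $P_\vartheta$.

Protocols and interval rules may depend on the list $\vartheta$, but they do not see the permutation.

Let $P_G$ be the law under which the $\theta_i$ are i.i.d. from $G$. Let $\Pi_i^G$ be the posterior of $\theta_i$ computed from $G$ and $Y_{i1},\dots,Y_{in_i}$ as if $n_i$ were fixed, and put
$$A(G,C)=\frac1R\sum_{i\in\mathcal R}\Pi_i^G(\theta_i\notin C_i).$$
Under $P_G$, this is the conditional mean of $\mathrm{FCP}(C)$ given the history. For fixed designs that identity is Theorem 2.1 of Zhao and Hwang (2010).

There is a counterpart for fixed parameters, in which the prior is the empirical distribution $G_\vartheta$ of the list. Partition the parameter space into countably many *cells*. Summing over the cells that contain some $\vartheta_j$, define
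$$\chi=\sum_{\text{cells }c}\ \int\max_{j:\,\vartheta_j\in c}g_{\vartheta_j}(y)\,dy .$$

**THEOREM 2.1.** *For every $\vartheta$, every protocol, every rule $C$ whose sets are unions of cells, and every $x>0$,*
$$P_\vartheta\left\{R>0,\ \ |\mathrm{FCP}(C)-A(G_\vartheta,C)|>\sqrt{\frac{\chi\log(p+1)+x}{2R}}\right\}\le 3e^{-x/2}.$$

The error depends on the model through $\chi$. It does not depend on how complicated the protocol is.

**Example.** Let the $Y_{it}$ be independent $N(\theta_i,1)$, let $|\vartheta_j|\le b$, and let the cells be intervals of length $\eta$. The mean of a complete record is sufficient and has variance $1/T$. Hence
$$\chi\le\Big(\frac{2b}{\eta}+2\Big)\Big(1+\eta\sqrt{\frac{T}{2\pi}}\Big).\tag{1}$$
With $\eta$ of order $T^{-1/2}$, posterior probabilities under $G_\vartheta$ predict the realized FCP once $R\gg(1+b\sqrt T)\log p$.

## 3. Empirical Bayes Approach

From now on the $Y_{it}$ are independent $N(\theta_i,1)$ given the parameters, and $X_i$ is the mean of the $n_i$ revealed values. The distribution $G_\vartheta$ is unknown, so we replace it by a set of priors that fit the data.

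Fix $q\in(0,1)$ and put
$$\delta=\frac qp,\qquad L=\sqrt{2\log(4pT/\delta)},\qquad B=L+\max_i|X_i|,\qquad \Delta=120\,B\sqrt T\,(L^2+\log B)^2 .$$
For a prior $G$, define
$$f(G;x,t)=\int e^{-t(x-\theta)^2/2}\,dG(\theta),\qquad f_i(G)=f(G;X_i,n_i),\qquad \ell(G)=\sum_{i=1}^p\log f_i(G).$$
Let $\mathcal P$ be the set of priors on $[-B,B]$ with $f_i(G)\ge e^{-L^2}$ for all $i$. It contains the empirical distribution of the $X_i$. Our confidence set is
$$\mathcal G=\Big\{G\in\mathcal P:\ \ell(G)\ge\sup_{G'\in\mathcal P}\ell(G')-\Delta\Big\}.$$

The cells are $[k\eta,(k+1)\eta)$, $k\in\mathbb Z$, with $\eta=1/(L\sqrt T)$. A *grid interval* is an interval, possibly empty, that is a union of cells. For grid intervals $C=(C_i)_{i\in\mathcal R}$, let
$$U(C)=\sup_{G\in\mathcal G}A(G,C)+\sqrt{\Delta/R},\tag{2}$$
with $U=0$ if $R=0$. We measure length in standard errors:
$$\mathrm{Len}(C)=\frac1R\sum_{i\in\mathcal R}\sqrt{n_i}\,|C_i|.$$

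The proposed intervals $CI^*$ minimize $\mathrm{Len}(C)$ over grid intervals with $U(C)\le q-\delta$, with ties broken at random. Only cells meeting $[-B,B]$ matter, so the minimum is over a finite set. If there is no such $C$, take $CI_i^*=X_i\pm L/\sqrt{n_i}$. The construction is symmetric. It uses only $q$, $T$, $\mathcal R$ and the pairs $(n_i,X_i)$.

**THEOREM 3.1.** *Let $p\ge2$, $T\ge1$ and $\vartheta\in\mathbb R^p$, and let the protocol be arbitrary.*

*(a) Every rule $C$ with grid intervals satisfies $P_\vartheta\{\mathrm{FCP}(C)\le U(C)\}\ge1-\delta$.*

*(b) $P_\vartheta\{\mathrm{FCP}(CI^*)\le q-\delta\}\ge1-\delta$. Hence $CI^*$ has frequentist FCR at most $q$ under every symmetric protocol. It has Bayes FCR at most $q$ under every protocol and every exchangeable prior.*

Part (a) can also certify other intervals. For instance, one may round the intervals of Zhao and Hwang to the grid and widen them until $U\le q-\delta$, when that is possible.

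The next theorem shows that $U$ is nearly tight. Let $q$ be fixed and $p\to\infty$. Let $T=T_p$, $b_p\ge1$, $r_p\le p$ and $d_p\in(0,1]$ be sequences such that
$$\frac{d_p}{\sqrt{\log p}\,\log\log p}\ \log\frac{r_p}{b_p\sqrt T}\longrightarrow\infty.\tag{3}$$
If $r_p\ge p^\kappa b_p\sqrt T$ for a fixed $\kappa>0$, one may take $d_p=(\log\log p)^2/\sqrt{\log p}$ for large $p$.

For any intervals $C$, let $C_i^+$ be the smallest grid interval that contains all points within $d_p/\sqrt{n_i}$ of $C_i$.

**THEOREM 3.2.** *Assume (3) and fix $\epsilon>0$. Uniformly over $\vartheta\in[-b_p,b_p]^p$, over protocols, and over rules $C$ that report intervals,*
$$P_\vartheta\{R\ge r_p,\ \ U(C^+)>\mathrm{FCP}(C)+\epsilon\}\to0,\tag{4}$$
$$P_\vartheta\{R\ge r_p,\ \ \mathrm{FCP}(C)\le q-\epsilon,\ \ \mathrm{Len}(CI^*)>\mathrm{Len}(C)+3d_p\}\to0.\tag{5}$$

The competitor in (5) may be designed for the true list $\vartheta$, and it need not be valid at any other. In particular it may be a Bayes procedure.

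**COROLLARY 3.3.** *Assume (3). Let the $\theta_i$ be i.i.d. from $G_p$, where $pG_p(|\theta|>b_p)\to0$. For any protocol and any intervals $C$ with $A(G_p,C)\le q-\epsilon$, where $\epsilon>0$ is fixed,*
$$P_{G_p}\{R\ge r_p,\ \ \mathrm{Len}(CI^*)>\mathrm{Len}(C)+3d_p\}\to0.$$
*In particular, let the prior be $N(\mu,\tau^2)$, and suppose that $P(R\ge p^\kappa\sqrt T)\to1$ for some $\kappa>0$. With $z=\Phi^{-1}(1-q/2)$ and $M_i=\tau^2/(\tau^2+1/n_i)$,*
$$\mathrm{Len}(CI^*)\le\frac{2z}{R}\sum_{i\in\mathcal R}\sqrt{M_i}+o_P(1).\tag{6}$$

No smoothness or shape condition is placed on $G_p$, so atoms and sparse priors are included. The main term in (6) is the average length of the Bayes intervals studied by Zhao and Hwang. It is smaller than $2z$, the length of the ordinary intervals with no correction at all.

## 4. Application to Two-stage Screening, and Lower Bounds

Let $b=8\sqrt{\log p}$ and let $r=r_p\le p$ tend to infinity. Each unit is independently active with probability $r/p$. Active means are drawn from a distribution $H$ on $[0,1]$, and inactive means equal $-b$. The protocol selects the units with $Y_{i1}>-b/2$ and observes each of them $T$ times in all. With probability tending to one it selects exactly the active units, so $R/r\to1$ in probability.

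If $r\ge p^\kappa\sqrt T$, Corollary 3.3 shows that $CI^*$ matches the Bayes intervals for every sequence $H_p$. Below $\sqrt T$ no procedure does so, even one that knows the protocol and is held only to the Bayes FCR.

**THEOREM 4.1.** *In this experiment, suppose that $r/\sqrt T\to0$. Let $C$ be an interval rule with Bayes FCR at most $q$ for every $H$. Then there are distributions $H_p$ under which*
$$\liminf_{p\to\infty} E\,\mathrm{Len}(C)\ge2z,$$
*while a rule that knows $H_p$ attains Bayes FCR tending to zero with intervals of length zero.*

Thus, for $T=p^\alpha$ and $R$ of order $p^\gamma$, the boundary lies at $\gamma=\alpha/2$.

Symmetry is also needed, already with one observation per unit.

**THEOREM 4.2.** *Let $T=1$ and $q<1/2$. Suppose that the intervals $C_i(X,\mathcal R)$ have FCR at most $q$ for every fixed $\theta$ and every randomized selection rule, symmetric or not. Let the $\theta_i$ be i.i.d. $N(0,\tau^2)$ with $\tau>0$. Let $\mathcal R$ be a simple random sample of size $r$, where $r\to\infty$ and $r/p\to0$. Then, with $M=\tau^2/(1+\tau^2)$,*
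$$E\,\mathrm{Len}(C)\ge\{1-2q-o(1)\}\,2\sqrt{2M\log(p/r)}.$$

## 5. Conclusion

Whether frequentist FCR control costs length depends on what the rules may use. If selection can draw on information attached to the labels, a factor of order $\sqrt{\log(p/R)}$ is unavoidable. If the rules use only the observations, and $R$ exceeds $b\sqrt T$ by a power of $p$, then frequentist control and Bayes length can be had together. In that range, adaptive sampling, optional stopping and selection cost $o(1)$ standard errors in total.

The procedure is a theoretical construction. With the stated $\Delta$ it needs very large $R$, and we have not given an efficient way to compute it. Its guarantee concerns the selected intervals on average, and an individual interval may be empty; enlarging intervals preserves validity. Theorem 2.1 covers unknown variances and non-normal data, but the results of Section 3 are proved only for normal data with known variance.

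## Appendix: Proofs

Write $G_0=G_\vartheta$. Suprema over priors of jointly Borel functions are universally measurable, which suffices throughout.

Given the seed and the parameters, the density of the revealed sequence is the product over $i$ of the marginal densities of $(Y_{i1},\dots,Y_{in_i})$. This has two standard consequences.

* **(F1)** Under $P_G$ and given the history, the $\theta_i$ are independent with laws $\Pi_i^G$.
* **(F2)** In the normal model, the likelihood ratio of the history under $P_G$ to that under $P_{G_0}$ is $\exp\{\ell(G)-\ell(G_0)\}$.

**Proof of Theorem 2.1.** We use the following form of the bound of Han and Niles-Weed (2024).

**LEMMA A.1.** *If an event $E$ is determined by the seed, the complete records and the cells containing $\theta_1,\dots,\theta_p$, then*
$$P_\vartheta(E)^2\le e\,(p+1)^\chi\,P_{G_0}(E).$$

*Proof.* Let $h_j$ be the density of the pair (cell, record) for a unit with parameter $\vartheta_j$, and let $\bar h=p^{-1}\sum_jh_j$. The likelihood ratio of the $p$ pairs $\omega_1,\dots,\omega_p$ under $P_\vartheta$ to that under $P_{G_0}$ is
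$$\frac1{p!}\sum_\pi\prod_i\frac{h_{\pi(i)}(\omega_i)}{\bar h(\omega_i)}.$$
Its second moment under $P_{G_0}$ is $\operatorname{per}(\Gamma)/p!$, where $\Gamma_{jk}=\int h_jh_k/\bar h$.

The matrix $\Gamma/p$ is positive semidefinite and doubly stochastic. Its eigenvalues $\alpha_k$ therefore lie in $[0,1]$, and
$$\sum_k\alpha_k=\int\frac{\sum_jh_j^2}{\sum_jh_j}\le\int\max_jh_j=\chi.$$

Let $\xi$ be a circular complex Gaussian vector with covariance $\Gamma$, and put $S=\|\xi\|^2/p$. Wick's formula and the arithmetic–geometric mean inequality give
$$\operatorname{per}(\Gamma)=E\prod_j|\xi_j|^2\le ES^p.$$
The variable $S$ is a sum of independent exponentials with means $\alpha_k$. For $0<s<1$, convexity of $\alpha\mapsto-\log(1-s\alpha)$ gives
$$\frac{ES^p}{p!}\le s^{-p}Ee^{sS}=s^{-p}\prod_k(1-s\alpha_k)^{-1}\le s^{-p}(1-s)^{-\chi}.$$
Take $s=p/(p+1)$ and apply the Cauchy–Schwarz inequality. ∎

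By (F1) and Hoeffding's inequality, for every $D>0$,
$$P_{G_0}\big\{R>0,\ |\mathrm{FCP}(C)-A(G_0,C)|>\sqrt{D/(2R)}\big\}\le2e^{-D}.\tag{A1}$$
Each $C_i$ is a union of cells, so Lemma A.1 applies to this event. Take $D=\chi\log(p+1)+x$ and use $\sqrt{2e}<3$. ∎

**Proof of Theorem 3.1.** We first construct a finite net of priors.

**LEMMA A.2.** *Let $B_0>0$, $0<\zeta<1$, $J=\lceil2B_0\sqrt T\rceil$ and $k=\lceil\log_2(4/\zeta)\rceil$. There is a set $\mathcal N$ of at most $(5Jk/\zeta)^{Jk}$ priors such that every $G$ on $[-B_0,B_0]$ has a representative $G^*\in\mathcal N$ with*
$$|f(G;x,t)-f(G^*;x,t)|\le\zeta\qquad(x\in\mathbb R,\ 0<t\le T).$$

*Proof.* Split $[-B_0,B_0]$ into $J$ equal pieces. On a piece with centre $c$, put $u=\sqrt T(\theta-c)$, so that $|u|\le1/2$.

Write $e^{-t(x-\theta)^2/2}=E\cos\{Z\sqrt t(x-\theta)\}$ with $Z\sim N(0,1)$. Its $l$th derivative in $u$ is bounded by $E|Z|^l\le l!$. Its Taylor polynomial of degree $k-1$ therefore has coefficients bounded by one and error at most $2^{-k}$.

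The $Jk$ moments $\int_{\text{piece}}u^l\,dG$, $0\le l<k$, lie in $[-1,1]$. Classify priors by these moments to accuracy $\zeta/(2Jk)$, and pick one prior from each nonempty class. Within a class, the values of $f$ differ by at most $\zeta/2+2\cdot2^{-k}\le\zeta$. ∎

Fix $\vartheta$, and put
$$B_0=\max_j|\vartheta_j|+2L,\qquad\zeta=e^{-2L^2},\qquad D=\chi\log(p+1)+L^2.$$
Let $\mathcal N$ be the corresponding net. These objects are not random.

Let $\mathcal A$ be the event that $|n^{-1}\sum_{t\le n}Y_{it}-\theta_i|\le L/\sqrt n$ for all $i$ and all $n\le T$. Then
$$P_\vartheta(\mathcal A^c)\le2pTe^{-L^2/2}=\delta/2.$$
On $\mathcal A$ we have $\max_j|\vartheta_j|\le B\le B_0\le3B$ and $f_i(G_0)\ge e^{-L^2/2}/p\ge e^{-L^2}$. Hence $G_0\in\mathcal P$ on $\mathcal A$.

We next check that $\Delta$ is large enough on $\mathcal A$. Note that $L^2>5.5$, and that $\log(p+1)$ and $\log\sqrt T$ are both at most $L^2/4$. By (1), $\chi\le3B_0L\sqrt T$, so $D\le2BL^4\sqrt T$. Also $J\le7B\sqrt T$ and $k\le4L^2$, so
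$$\log|\mathcal N|\le28B\sqrt T\,L^2(4L^2+\log B).$$
Therefore
$$D+\log|\mathcal N|+1\le\Delta\quad\text{on }\mathcal A.\tag{A2}$$
On $\mathcal A$, every $G\in\mathcal P$ has a representative with $f_i(G^*)\ge(1-e^{-L^2})f_i(G)$ for all $i$. Thus
$$\ell(G^*)\ge\ell(G)-1.\tag{A3}$$

By (F2) and Markov's inequality,
$$P_{G_0}\Big\{\max_{G^*\in\mathcal N}\ell(G^*)-\ell(G_0)>D+\log|\mathcal N|\Big\}\le e^{-D}.$$
Let $E$ be the union of this event and the event in (A1). Lemma A.1 gives $P_\vartheta(E)\le\sqrt{3e}\,e^{-L^2/2}\le\delta/2$.

On $\mathcal A\setminus E$, (A2) and (A3) show that $G_0\in\mathcal G$. If $R>0$, it follows that
$$\mathrm{FCP}(C)\le A(G_0,C)+\sqrt{D/(2R)}\le U(C).$$
This proves (a).

For (b), apply the argument to the minimizing grid intervals, taken to be empty if none exists. On $\mathcal A\setminus E$, either $\mathrm{FCP}(CI^*)\le U(CI^*)\le q-\delta$, or the intervals $X_i\pm L/\sqrt{n_i}$ are used and all of them cover. Finally, $E\,\mathrm{FCP}(CI^*)\le(q-\delta)+\delta=q$. ∎

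**Proof of Theorem 3.2.** Keep the notation of the last proof, and put
$$\lambda=\log\frac{r_p}{b_p\sqrt T},\qquad\beta=e^{-\lambda/4}.$$
We take $p$ large. All $O$ and $o$ terms are uniform in $\vartheta$, the protocol, the unit and the priors involved.

By (3), $b_p\sqrt T\le p$, so $L^2\asymp\log p$. Moreover
$$\lambda\le L^2,\qquad\frac{d_p\lambda}{L\log L}\to\infty,\qquad d_pL\to\infty.\tag{A4}$$
On $\mathcal A$ we have $\Delta=O(b_p\sqrt T\,L^5)$, and hence
$$\Delta/\beta^2=O(r_pL^5e^{-\lambda/2})=o(r_p).\tag{A5}$$

**LEMMA A.3.** *With $P_\vartheta$-probability $1-o(1)$, the event $\mathcal A$ occurs and the following holds for every $G\in\mathcal G$. For all but $o(r_p)$ units $i$, and for every interval $I$,*
$$\Pi_i^G\Big\{\theta:\operatorname{dist}(\theta,I)\le\frac{d_p}{2\sqrt{n_i}}\Big\}\ge\Pi_i^{G_0}(I)-o(1).$$

*Proof.* Steps 1 and 2 show that, for most units, the marginal likelihoods under $G$ and $G_0$ nearly agree on a set of positive measure close to the observed mean. Steps 3 and 4 turn this into agreement of the posteriors.

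Embed the records in Brownian paths. Let $W_i(t)=\theta_it+Z_i(t)$, where the $Z_i$ are independent standard Brownian motions, and let $Y_{it}=W_i(t)-W_i(t-1)$. Put $h=L^{-8}$ and define the checkpoints $t_j=(1+h)^j/2$ for $j\ge0$. There are $O(L^{10})$ checkpoints in $[0,T]$. Let $\mathcal T$ consist of these and the integers $0,\dots,T$.

Enlarge record $i$ to $(W_i(t))_{t\in\mathcal T}$. Since $W_i(T)$ is sufficient, Lemma A.1 holds for the enlarged records with the same $\chi$. By a union bound, with probability $1-o(1)$,
$$|Z_i(t)-Z_i(t')|\le2L\sqrt{|t-t'|}\qquad\text{for all }i\text{ and all }t,t'\in\mathcal T.\tag{A6}$$

For $G^*\in\mathcal N$, define
$$\Lambda(t,w)=\frac{f(G^*;w/t,t)}{f(G_0;w/t,t)},\qquad\Lambda_i(t)=\Lambda(t,W_i(t)),\qquad\Lambda_i(0)=1.$$
This is the likelihood ratio of the path of unit $i$ up to time $t$. Under $P_{G_0}$ it is a positive martingale in the filtration of that path.

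*Step 1: few likelihood ratios move away from one.* Let $\tau_i$ be the first $t\in\mathcal T$ with $|\log\Lambda_i(t)|\ge\beta$, and $\tau_i=\infty$ if there is none. Set
$$S_i(t)=\begin{cases}\{1+\Lambda_i(t)\}/2,&t\le\tau_i,\\[2pt] \cosh\{\tfrac12\log\Lambda_i(\tau_i)\}\,\Lambda_i(t)^{1/2},&t\ge\tau_i.\end{cases}$$
The two expressions agree at $\tau_i$. By concavity of the square root, $S_i$ is a supermartingale starting at one. It satisfies
$$S_i(t)\ge\Lambda_i(t)^{1/2}\cosh(\beta/2)^{I(\tau_i\le t)}.$$

Follow the protocol one observation at a time, revealing the enlarged records up to the current sample sizes. The choice of the next unit is determined by the past. Under $P_{G_0}$, its next segment has its conditional law given its own past. The product of the $S_i$ at the current sample sizes is therefore a supermartingale, and $E_{G_0}\prod_iS_i(n_i)\le1$.

By Markov's inequality and Lemma A.1, with $P_\vartheta$-probability $1-o(1)$, every $G^*\in\mathcal N$ satisfies
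$$\#\{i:\tau_i\le n_i\}\,\log\cosh(\beta/2)\le D+\log|\mathcal N|+\tfrac12\{\ell(G_0)-\ell(G^*)\}.$$
Suppose that $\mathcal A$ holds and that $G^*$ represents some $G\in\mathcal G$. Since $G_0\in\mathcal P$, (A3) gives $\ell(G_0)-\ell(G^*)\le\Delta+1$. Using (A2) and $\log\cosh(\beta/2)\ge\beta^2/10$, we obtain
$$\#\{i:\tau_i\le n_i\}\le20\Delta/\beta^2.\tag{A7}$$

*Step 2: few paths pass through many small sets in a row.* For $j\ge1$, let
$$E_j=\{w:|\log\Lambda(t_j,w)|<\beta\},\qquad s_j=t_j-t_{j-1},\qquad c_{ij}=W_i(t_{j-1})+\theta_is_j.$$
Call step $j$ *thin* for unit $i$ if $E_j\cap[c_{ij}-\sqrt{s_j},\,c_{ij}+\sqrt{s_j}]$ has Lebesgue measure less than $\sqrt{s_j}/4$.

Given $\theta_i$ and the path up to $t_{j-1}$, the variable $W_i(t_j)$ is $N(c_{ij},s_j)$. At a thin step it lands in $E_j$ with conditional probability at most
$$2\Phi(-1)+\frac1{4\sqrt{2\pi}}<\frac12.$$

Put $m=\lceil L^2\rceil$. Call unit $i$ *exceptional* if its complete path has $m$ consecutive thin steps and lands in $E_j$ at each of them. This definition does not involve the protocol. Given the parameters, these events are independent over $i$, and each has probability $O(L^{10})2^{-m}\le1/p$.

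The number $N$ of exceptional units therefore satisfies $Ee^N\le e^{e-1}$. By Markov's inequality and a union bound, with probability $1-o(1)$,
$$N\le D+\log|\mathcal N|\qquad\text{for every }G^*\in\mathcal N.\tag{A8}$$

Now assume $\mathcal A$ and (A6)–(A8). Fix $G\in\mathcal G$ and its representative $G^*$. By (A2) and (A5), all but $o(r_p)$ units have $\tau_i>n_i$ and are not exceptional. Fix such a unit and write $n=n_i$.

Its path lands in $E_j$ at each of the last $m$ checkpoints not exceeding $n$. These steps exist because $n\ge1$ and $(1+h)^m\le2$. At least one of them, say $j$, is not thin. For this step,
$$n(1-2L^{-6})\le t_{j-1}<t_j\le n.$$

Let $\mathcal Y$ be the image of $E_j\cap[c_{ij}-\sqrt{s_j},\,c_{ij}+\sqrt{s_j}]$ under $w\mapsto y=\sqrt n\,(w/t_j-X_i)$. Its measure is at least $\frac14\sqrt{s_j/t_j}\ge L^{-4}/5$. For $y\in\mathcal Y$, (A6) gives
$$y=\sqrt n\left\{\frac{Z_i(t_{j-1})-Z_i(n)+(w-c_{ij})}{t_j}+Z_i(n)\frac{n-t_j}{nt_j}\right\}=O(L^{-2}).$$

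*Step 3: the posteriors have close Laplace transforms on a small set.* Use the coordinate $v=\sqrt n(\theta-X_i)$. Put $a=t_j/n=1-O(L^{-6})$ and $F=f_i(G_0)\ge e^{-L^2}$. For $H\in\{G_0,G\}$, define a measure in $v$ by
$$d\mu_H=F^{-1}e^{-av^2/2}\,I(|v|\le2L)\,dH.$$
For $y\in\mathcal Y$ and $x=X_i+y/\sqrt n$, the region $|v|>2L$ contributes $O(e^{-2L^2})$ to $f(H;x,t_j)$. Hence
$$F^{-1}f(H;x,t_j)=e^{-ay^2/2}\int e^{ayv}\,d\mu_H+O(e^{-L^2}).\tag{A9}$$
On $|v|\le2L$ we have $e^{ayv}=1+O(L^{-1})$ and $e^{-av^2/2}=e^{-v^2/2}\{1+O(L^{-4})\}$. The second estimate gives, in total variation,
$$\big\|\mu_H-F^{-1}f_i(H)\,\Pi_i^H\big\|\le O(L^{-4})\,\mu_H(\mathbb R)+e^{-L^2}.\tag{A10}$$

Taking $H=G_0$ shows that $\|\mu_{G_0}-\Pi_i^{G_0}\|=o(1)$ and that $F^{-1}f(G_0;x,t_j)=1+o(1)$. By the definitions of $E_j$ and $G^*$,
$$|f(G;x,t_j)-f(G_0;x,t_j)|\le e^{-2L^2}+(e^\beta-1)f(G_0;x,t_j)=O(\beta)F.$$
Put $\sigma=\mu_G-\mu_{G_0}$ and $\Psi(u)=\int e^{uv}\,d\sigma(v)$. By (A9),
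$$|\Psi(u)|=O(\beta)\qquad(u\in a\mathcal Y).\tag{A11}$$
Since $e^{ayv}=1+O(L^{-1})$, it follows that $\mu_G(\mathbb R)=1+o(1)$. Then (A10) gives $\|\mu_G-\Pi_i^G\|=o(1)$. Also $|\Psi(u)|\le3e^{2L|u|}$ for all complex $u$.

*Step 4: analytic continuation.* Put
$$k=\Big\lfloor\frac{\lambda}{100\log L}\Big\rfloor,\qquad\rho=\frac{k}{20L}.$$
By (A4), $k\le L^2$, $1\le\rho\le L$ and $d_p\rho\to\infty$.

The set $a\mathcal Y\subset[-1,1]$ has measure at least $L^{-5}$. Choosing points one at a time, we find $u_1,\dots,u_k$ in it with mutual distances at least $L^{-5}/(2k)\ge L^{-7}/2$. Let $Q$ be the polynomial of degree less than $k$ that interpolates $\Psi$ at these points. For $|u|\le\rho$, Lagrange's formula and (A11) give
$$|Q(u)|\le O(\beta)\,k(4L^8)^{k-1}\le O(\beta)L^{9k}=O(e^{-0.16\lambda}).$$
Hermite's remainder formula gives
$$|\Psi(u)-Q(u)|=\frac1{2\pi}\left|\oint_{|w|=5\rho}\frac{\Psi(w)}{w-u}\prod_{l=1}^k\frac{u-u_l}{w-u_l}\,dw\right|\le4e^{10L\rho}\,2^{-k}\le4e^{-k/6}.$$
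Since $\lambda\ge k\ge20L$, we conclude that $|\Psi(u)|=O(e^{-L})$ on the disc $|u|\le\rho$. In particular, the Fourier transform of $\sigma$ is $O(e^{-L})$ on $[-\rho,\rho]$.

Let $K$ be the Fejér distribution, with characteristic function $(1-|\xi|/\rho)_+$. Put $d=d_p/4$. The mass of $K$ outside $[-d,d]$ is at most $4/(\pi\rho d)=o(1)$. By Fourier inversion, $\sigma*K$ has a density bounded by $O(Le^{-L})$.

For an interval $I\subset[-2L,2L]$, write $I^d$ for its $d$-neighbourhood. Then
$$\mu_G(I^{2d})\ge(\mu_G*K)(I^d)-o(1)\ge(\mu_{G_0}*K)(I^d)-o(1)\ge\mu_{G_0}(I)-o(1).$$
Both measures are supported in $[-2L,2L]$, so the inequality between the outer terms holds for every interval. By Step 3 we may replace the measures by the two posteriors. Returning to the coordinate $\theta$ proves the lemma. ∎

We now finish the proof of the theorem. Let $C_i^\circ$ be the smallest grid interval containing $C_i$. Apply Theorem 2.1 with $x=L^2$, together with (A2) and (A5). Outside an event of probability $o(1)$, whenever $R\ge r_p$,
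$$A(G_0,C^\circ)\le\mathrm{FCP}(C^\circ)+o(1)\le\mathrm{FCP}(C)+o(1).$$

By (A4), $\eta\le d_p/(2\sqrt{n_i})$. Thus $C_i^+$ contains the $d_p/(2\sqrt{n_i})$-neighbourhood of $C_i^\circ$. Lemma A.3 gives, simultaneously for all $G\in\mathcal G$,
$$A(G,C^+)\le A(G_0,C^\circ)+o(1)+o(r_p)/R.$$
Since $\sqrt{\Delta/R}=o(1)$ by (A5), this proves (4).

For (5), apply (4) with $\epsilon/2$. Outside an event of probability $o(1)$, the conditions $R\ge r_p$ and $\mathrm{FCP}(C)\le q-\epsilon$ imply $U(C^+)\le q-\epsilon/2\le q-\delta$. By the definition of $CI^*$,
$$\mathrm{Len}(CI^*)\le\mathrm{Len}(C^+)\le\mathrm{Len}(C)+2d_p+2/L\le\mathrm{Len}(C)+3d_p.\qquad∎$$

**Proof of Corollary 3.3.** By (F1) and Hoeffding's inequality,
$$P_{G_p}\{R\ge r_p,\ \mathrm{FCP}(C)>q-\epsilon/2\}\le e^{-r_p\epsilon^2/2}\to0.$$
Given the order statistics $\vartheta$ of the parameters, the law is $P_\vartheta$. Also $\vartheta\in[-b_p,b_p]^p$ with probability tending to one. The first claim now follows from (5), which is uniform in $\vartheta$.

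For (6), take $b_p=\log p$, $r_p=p^\kappa\sqrt T$ and $d_p=(\log\log p)^2/\sqrt{\log p}$. Use the intervals
$$M_iX_i+(1-M_i)\mu\ \pm\ \Phi^{-1}\{1-(q-\epsilon)/2\}\sqrt{M_i/n_i}.$$
Let $p\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Theorem 4.1.** Choose $s\to\infty$ with $rs/\sqrt T\to0$, and put $K=\lfloor\sqrt T/(4s)\rfloor$, so that $r/K\to0$. Let $V_1,\dots,V_K$ be independent and uniform on $[-s,s]$. Let $H$ be uniform on the atoms
$$\{(4k-2)s+V_k\}/\sqrt T,\qquad k=1,\dots,K.$$
These lie in $[0,1]$ and are at least $2s/\sqrt T$ apart.

The expected number of units misclassified at the first stage is at most $pe^{-b^2/8}\to0$. A rule that knows $H$ can report the atom nearest to $X_i$. For a selected active unit it errs only if $\sqrt T|X_i-\theta_i|\ge s$. The expected number of errors is $o(r)$, and $R/r\to1$ in probability. Its FCR therefore tends to zero, uniformly in the $V_k$.

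For the lower bound, average over the $V_k$. Call a selected unit $i$ *regular* if it is the only unit drawn from some atom $k$, and if $y_i=\sqrt TX_i-(4k-2)s$ satisfies $|y_i|\le s-\sqrt s$. The expected number of selected units that are not regular is at most $r^2/K+o(r)=o(r)$. Their proportion tends to zero in probability, and hence in mean.

Condition on the history and on the mixture component of every unit. For a regular unit, $V_k$ has the $N(y_i,1)$ distribution truncated to $[-s,s]$, and the truncation removes mass $o(1)$. Its conditional coverage probability is therefore at most $\psi(\sqrt T|C_i|)+o(1)$, where $\psi(l)=2\Phi(l/2)-1$.

The function $\psi$ is increasing and concave on $[0,\infty)$. By Jensen's inequality,
$$1-q\le\psi\{E\,\mathrm{Len}(C)\}+o(1).$$
Thus $E\,\mathrm{Len}(C)\ge2z-o(1)$ on average over the $V_k$, and hence for some choice of them. ∎

**Proof of Theorem 4.2.** Define $c$ by $p\Phi(-c)=2r$, so that $c\sim\sqrt{2\log(p/r)}$. The residuals $e_i=(\theta_i-MX_i)/\sqrt M$ are i.i.d. $N(0,1)$ and independent of $X$.

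Select $r$ units at random from those with $e_i>c$. If there are fewer than $r$ of these, which has probability $o(1)$, select at random from all units. For each fixed $\theta$ this is a randomized selection rule, so its FCR is at most $q$.

Average over $\theta$. With probability at least $1-q-o(1)$, a randomly chosen selected interval contains a point above $MX_i+c\sqrt M$. This statement concerns only the joint law of $(X,\mathcal R)$, under which $\mathcal R$ is a simple random sample independent of $X$.

The same argument with $e_i<-c$ gives the corresponding statement for a point below $MX_i-c\sqrt M$. Under simple random sampling, a randomly chosen selected interval therefore has length at least $2c\sqrt M$ with probability at least $1-2q-o(1)$. ∎
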